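# Charge relaxation resistance of chaotic cavities at finite temperature – Power law tail and Lévy statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the charge relaxation resistance $R_q$ of a fully coherent chaotic cavity at temperature $T>0$. We use the random matrix model with a perfect contact, a fixed number $N$ of channels and Dyson index $\beta=1,2,4$. At zero temperature $R_q\le h/(2e^2)$. We prove that at every $T>0$ the probability of exceeding a large value $R$ is asymptotically proportional to $R^{-\beta N/2}$. We then find the limit law of $R_q$ when $k_BT$ is large compared with the level spacing. It is a Lévy stable law for $\beta N<4$ and a Gaussian for $\beta N\ge4$, with explicit constants for $\beta N\le4$. The typical resistance grows as $T$ for $\beta N=1$ and as $\ln T$ for $\beta N=2$. In this limit the fluctuations of $R_q$ and of the quantum capacitance become independent.

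## Introduction

The low frequency response of a coherent cavity coupled to a gate involves two quantum coefficients, the quantum capacitance $C_q$ and the charge relaxation resistance $R_q$. Büttiker, Thomas and Prêtre expressed both through the Wigner-Smith matrix $Q$ [1]. Their prediction $R_q=h/(2e^2)$ for one channel at zero temperature was confirmed in Ref. [2].

For a chaotic cavity with a perfect contact, Brouwer, Frahm and Beenakker [3] showed that the eigenvalues of $Q^{-1}$, with the Heisenberg time as unit, have the Laguerre distribution

$$\mathcal P(\gamma)\propto\prod_{i<j}|\gamma_i-\gamma_j|^\beta\prod_i\gamma_i^{\alpha}e^{-\beta\gamma_i/2},\qquad \alpha=\frac{\beta N}2. \tag{1}$$

This determines the statistics at $T=0$, where $R_q\le h/(2e^2)$. The case $N=2$ was solved in Ref. [4]. Grabsch and Texier [5] analysed the joint law of $C_q$ and $R_q$ for large $N$, and found a narrow Gaussian peak with correlation coefficient $1/\sqrt2$. See Refs. [6] for reviews.

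Much less is known for $T>0$, since one needs $Q$ at all energies simultaneously. The mean admittance was computed for large $N$ in Ref. [7]. For one edge channel with equally spaced levels, Nigg and Büttiker [8] showed that $R_q$ saturates at high temperature, at the value $h/(2e^2)$ for a perfect contact. Narrow resonances are known to give the time delay at a single energy a power law tail [9]. To our knowledge, the distribution of $R_q$ in a chaotic cavity at $T>0$ has not been obtained. This letter determines how much of the zero temperature picture survives.

We set $\hbar=1$ and measure energies from the Fermi level in units of $\Delta/(2\pi)$, where $\Delta$ is the level spacing. The levels $\varepsilon_n$ of the closed cavity form the Wigner-Dyson bulk process with mean spacing $2\pi$. Their couplings $w_n$ are independent real, complex or quaternion Gaussian $N$-vectors, independent of the levels, with $\langle w_nw_n^\dagger\rangle=1$. The reaction, scattering and Wigner-Smith matrices are [3,10]

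$$K(\varepsilon)=\lim_{E\to\infty}\sum_{|\varepsilon_n|<E}\frac{2w_nw_n^\dagger}{\varepsilon_n-\varepsilon},\qquad S=\frac{1+iK}{1-iK},\qquad Q=-iS^\dagger S'=2\mathcal RK'\mathcal R^\dagger, \tag{2}$$

where $\mathcal R=(1+iK)^{-1}=(1+S^\dagger)/2$. For $\beta=4$, quaternions are $2\times2$ complex blocks, and traces, determinants and ranks count each Kramers pair once.

Let $L=2\pi k_BT/\Delta$, $f(y)=1/[4\cosh^2(y/2)]$, $f_L(\varepsilon)=f(\varepsilon/L)$ and $p=\operatorname{Tr}Q$. Then [1,8] $C_q=(e^2/\Delta)\,s$ and $R_q=[h/(2e^2)]\,\varrho$, with

$$s=\frac1L\int f_L\,p\,d\varepsilon,\qquad X=\int f_L\operatorname{Tr}Q^2\,d\varepsilon,\qquad \varrho=\frac X{Ls^2}. \tag{3}$$

## Main results

All statements concern the model (2), (3), with $N\ge1$ and $\beta\in\{1,2,4\}$ fixed.

**Theorem 1.** *For every $L>0$ there is a constant $0<\mathcal A(L)<\infty$ such that*

$$\lim_{v\to\infty}v^{\beta N/2}\,\mathrm{Prob}(\varrho>v)=\mathcal A(L).$$

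Thus no deterministic upper bound on $R_q$ holds at any positive temperature. Moments of order $\beta N/2$ or more diverge, and $\langle R_q\rangle=\infty$ for $\beta N\le2$.

For $\beta N>2$, we denote by $\bar\varrho$ the known moment [6,11]

$$\bar\varrho=\langle\operatorname{Tr}Q^2\rangle=\frac{2\beta N}{(N+1)(\beta N-2)}.$$

Let $\gamma_E$ be Euler's constant, $\mathcal N$ a standard Gaussian variable, and $\mathcal L$ a Landau variable, defined by $\langle e^{-\lambda\mathcal L}\rangle=\lambda^\lambda$ for $\lambda>0$.

**Theorem 2.** *As $L\to\infty$, the following limits hold in law.*

*(i) For $\beta N=1$,* $\quad\varrho/L\to\pi^3/(16\,\mathcal N^2)$.

*(ii) For $\beta N=2$,*
$$\frac{N+1}2\,\varrho-\ln\frac{L}{2\pi N(N+1)}\to\mathcal L+N+3-2\gamma_E .$$

*(iii) For $\beta N=3$, $L^{1/3}(\varrho-\bar\varrho)$ tends to the stable law with characteristic function* $\exp\big[\pi^{5/2}(-i\lambda)^{3/2}/(8\sqrt2)\big]$.

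*(iv) For $\beta N=4$,* $\sqrt{L/\ln L}\,(\varrho-\bar\varrho)\to\sigma\mathcal N$ *with* $\sigma^2=4\pi\beta^2/[3(\beta+2)(\beta+4)]$.

*(v) For $\beta N>4$,* $\sqrt L\,(\varrho-\bar\varrho)\to\sigma\mathcal N$, *where* $\sigma^2=\lim\mathrm{Var}(X)/L\in(0,\infty)$.

*In each case $L(s-1)$ converges jointly to an independent centred Gaussian variable of variance $6\zeta(3)/(\beta\pi^2)$.*

The ordinary $T^{-1/2}$ rate of thermal averaging therefore holds if and only if $\beta N>4$. For one spin-polarised channel with broken time reversal symmetry,

$$R_q\simeq\frac h{2e^2}\Big[\ln\frac{k_BT}{2\Delta}+4-2\gamma_E+\mathcal L\Big].$$

Unlike in Ref. [8], the resistance does not saturate, and its sample to sample fluctuations remain of order $h/e^2$.

The proofs use three known facts about the levels.

- **(F1)** The level process is the limit of the rescaled eigenphases of the circular ensemble. It is stationary and ergodic, and the number of levels in a bounded interval $I$ has all moments [12]. The variance of this number is $O(\ln(2+|I|))$, uniformly in the matrix size [13].
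- **(F2)** A long interval $I$ is empty with probability $\exp[-(\beta/64+o(1))|I|^2]$ [14].
- **(F3)** The centred sum $\sum_nf(\varepsilon_n/L)$ tends to a Gaussian of variance $(2\beta\pi^2)^{-1}\int|q|\,|\int f(y)e^{iqy}dy|^2dq$. Ref. [15] proves this for smooth functions of compact support. The explicit form factors [12] extend it to our $f$ by mean square approximation.

## Separating the time delay from its background

Fix an energy $\varepsilon$. Following Ref. [3], we put $V=S(\varepsilon)^{-1/2}$ and $\tilde S(x)=-VS(\varepsilon+x)V$. The Wigner-Smith matrix of $\tilde S$ is $V^\dagger Q(\varepsilon+x)V$. Since $\tilde S(0)=-1$, its reaction matrix has the form

$$K_\Gamma(x)=B(x)-\frac{2\Gamma}x,\qquad\Gamma^{-1}=V^\dagger Q(\varepsilon)V. \tag{4}$$

The "background" $B$ is meromorphic, regular at $0$, and nondecreasing between its real poles. The pair $(\Gamma,B)$ determines the spectrum of $Q$ at all energies, hence $s$ and $X$.

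**Lemma 1.** *The law of the function $S$ is invariant under $S\to-S$. The matrix $\Gamma$ is rotation invariant, has eigenvalue law (1), and is independent of the whole function $B$. For a unit vector $u$, the variable $b=u^\dagger B(0)u$ has density $c_2(1+b^2)^{-1-\alpha}$, where $c_2=\alpha!/[\sqrt\pi\,(\alpha-\frac12)!]$.*

The invariance and the law of $\Gamma$ are due to Ref. [3], where the background is integrated out. Here we must keep it.

*Proof.* Let $\mathcal H$ be an $M\times M$ Hermitian matrix with the Lorentzian density $\propto\det(1+\mathcal H^2)^{-1-\beta(M-1)/2}$. Then $U=(1+i\mathcal H)/(1-i\mathcal H)$ belongs to the circular ensemble [16]. Put $\xi=\tan(x/2M)$, and let $K_M(x)$ be the upper left $N\times N$ block of $(\mathcal H+\xi)/(1-\xi\mathcal H)$. Writing the eigenvalues of $\mathcal H$ as $\cot(\varepsilon_n/2M)$ with $|\varepsilon_n|\le\pi M$, we have in law

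$$K_M(x)=\Sigma^{-1/2}\Big[\sum_n\frac{w_nw_n^\dagger}M\cot\frac{\varepsilon_n-x}{2M}\Big]\Sigma^{-1/2},\qquad\Sigma=\frac1M\sum_nw_nw_n^\dagger\to1 .$$

Consider the terms of the bracket with $|\varepsilon_n|>E$. At $x=0$ their sum has mean square $O(1/E)$, by independence of the $w_n$, summation by parts and (F1). Its variation over a bounded set of complex $x$ has mean $O(1/E)$. Both bounds are uniform in $M$. They show that the limit (2) exists in probability and is stationary, and that $K_M\to K$ in law, locally uniformly away from the levels.

With $z=e^{ix/M}$, the scattering matrix of $K_M$ is

$$S_M=zU_{11}-z^2U_{12}(1+zU_{22})^{-1}U_{21}.$$

Its law is therefore invariant under $S_M\to V_1S_MV_2$ for constant unitary matrices, with $V_2$ the transpose of $V_1$ if $\beta=1$ and its dual if $\beta=4$. The conditional law of $S_M$ given $S_M(0)$ is obtained by fixing the block $\mathcal H_{11}$ in the density, and it is continuous in that block. It follows that $S_M(0)^{-1/2}S_M\,S_M(0)^{-1/2}$ has the law of $S_M$ conditioned on $\mathcal H_{11}=0$.

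Under this condition, write the lower left block in polar form, $\mathcal Y=O(\mathcal Y^\dagger\mathcal Y)^{1/2}$, and set

$$g=(1+\mathcal Y^\dagger\mathcal Y)^{-1},\qquad \mathcal H_{22}=(1+\mathcal Y\mathcal Y^\dagger)^{1/2}\,\mathcal D\,(1+\mathcal Y\mathcal Y^\dagger)^{1/2}.$$

Block inversion gives $\det(1+\mathcal H^2)=\det(1+\mathcal D^2)/\det g^2$, and shows that the reaction matrix of $-S_M$ is

$$-K_M^{-1}=-\frac g\xi+(1-g)^{1/2}\,O^\dagger\frac{\mathcal D+\xi}{1-\xi\mathcal D}\,O\,(1-g)^{1/2}. \tag{5}$$

The Jacobian is $d\mathcal H_{22}=(\det g)^{-1-\beta(M-N-1)/2}d\mathcal D$. Hence $g$, $O$ and $\mathcal D$ are independent, and the densities of $g$ and $\mathcal D$ are proportional to

$$(\det g)^\alpha\det(1-g)^{\beta(M-2N+1)/2-1}\qquad\text{and}\qquad\det(1+\mathcal D^2)^{-1-\beta(M-1)/2}.$$

Integrating out one row and column of $\mathcal D$ raises the last exponent by $\beta/2$ [16]. After $M-N-1$ steps it equals $-1-\alpha$. Finally let $M\to\infty$ in (5), with $Mg\to\Gamma$. Both $\Gamma$ and $B(0)$ pass to the limit, because they depend continuously on $S(0)$, $S'(0)$ and $S''(0)$ almost surely. ∎

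Let $t=\|Q(\varepsilon)\|$ be the largest delay time, and write $\Gamma=uu^\dagger/t+\Gamma_\perp$ with $\Gamma_\perp u=0$. By (1) and the Laguerre-Selberg integral [12], the law of $\Gamma$ is

$$c_1\,t^{-\alpha-2}\,\varpi\;dt\;P(du,d\Gamma_\perp),\qquad c_1=\frac{N(\beta/2)^{\alpha+1}(\beta/2)!\,(2\alpha)!}{(\alpha!)^2\,(\alpha+\beta/2)!}. \tag{6}$$

Under the probability $P$, the direction $u$ is uniform and the $N-1$ nonzero eigenvalues of $\Gamma_\perp$ have the law (1) with exponent $\alpha+\beta$. The factor $\varpi=e^{-\beta/(2t)}\prod_j(1-1/(t\gamma_j))_+^\beta$ is at most $1$ and tends to $1$ as $t\to\infty$.

## Narrow resonances

For a given background and any $\Gamma\ge0$, let $Q_\Gamma$ and $\mathcal R_\Gamma$ be the matrices built from (4).

**Lemma 2.**

*(a) For any interval $I$, the integral $\int_I\operatorname{Tr}Q_\Gamma$ differs by at most $8\pi N$ from $2\pi$ times the number of levels in $\varepsilon+I$.*

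*(b) If $t=\|Q(\varepsilon)\|$, then $\int_{|x|\le2/t}p(\varepsilon+x)\,dx\ge\pi/2$.*

*(c) Let $t\to\infty$ with $B$, $u$ and $\Gamma_\perp$ fixed, $\Gamma_\perp$ being of rank $N-1$. Uniformly for $|x|\le1$, all eigenvalues of $Q_\Gamma(x)$ but one are $O(1)$. The remaining one is*
$$\frac{4t}{(tx)^2+(btx-2)^2}+O(1).$$
*This Lorentzian has area $2\pi$ and height $t(1+b^2)$, and its square has integral $\pi t(1+b^2)$.*

*(d) For $\delta=\hat\Gamma-\Gamma$ and $A=1+2i\mathcal R_{\hat\Gamma}\delta/x$,*
$$\mathcal R_{\hat\Gamma}=A\mathcal R_\Gamma,\qquad Q_{\hat\Gamma}=AQ_\Gamma A^\dagger+4\mathcal R_{\hat\Gamma}\,\delta\,\mathcal R_{\hat\Gamma}^\dagger/x^2 .$$
*In particular $1+\operatorname{Tr}Q_{\hat\Gamma}\le C(1+\|\delta\|)^2(1+\operatorname{Tr}Q_\Gamma)$ for $|x|\ge1$.*

*Proof.* (a) For any reaction matrix with $n(I)$ poles in $I$, counted with their ranks,

$$\int_I\operatorname{Tr}Q=2\pi n(I)+\big[2\operatorname{Tr}\arctan K\big]_{\partial I}. \tag{7}$$

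The boundary term is at most $2\pi N$ in modulus, and changing $\Gamma$ changes $n(I)$ by at most $N$. Apply (7) to (2), and to (4) with both the actual and the chosen $\Gamma$.

(b) Put $d=2/t$. The eigenphases of $\tilde S$ increase, at total rate $p$. If the claim failed, they would stay within $\pi/2$ of $\pi$ on $[-d,d]$. Then $B$ would have no pole there, and $-2>K_\Gamma(d)-K_\Gamma(-d)\ge-4\Gamma/d$. This gives $\Gamma>1/t$, a contradiction.

(c) The matrix $\mathcal R_\perp=\mathcal R_{\Gamma_\perp}$ is meromorphic and bounded on the real axis, hence analytic near it. Its value at $0$ is $uu^\dagger/(1+ib)$. With the scalar $m=u^\dagger\mathcal R_\perp u$,

$$\mathcal R_\Gamma=\mathcal R_\perp+\frac{2i\,\mathcal R_\perp uu^\dagger\mathcal R_\perp}{tx-2im}.$$

Since $\operatorname{Re}m(0)>0$, the denominator has modulus at least a constant times $1+t|x|$ for large $t$. Differentiating, and replacing $\mathcal R_\perp$ and $m$ by their values at $0$, gives

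$$2\mathcal R_\Gamma'=-\frac{4it\,uu^\dagger}{[tx(1+ib)-2i]^2}+O(1).$$

The eigenvalues of $Q=2i\mathcal R'S$ are the singular values of $2\mathcal R'$.

(d) This is the resolvent identity, together with $\|\mathcal R\|\le1$. ∎

We record one consequence. By (6), $\langle p\,1_{p>\tau}\rangle\le C\tau^{-\alpha}$. Let $|I|\ge1$ and $\tau\ge2N$. If $p>\tau$ somewhere in $I$, then (b) shows that $p\,1_{p>\tau/(8N)}$ has integral at least $1$ over the unit neighbourhood of $I$. Thus $\mathrm{Prob}(\sup_Ip>\tau)\le C|I|\tau^{-\alpha}$.

Now put $X_I=\int_I\operatorname{Tr}Q^2\,1_{p>\tau}$. For $y\ge1$, we distinguish whether $\sup_Ip$ exceeds $y\tau$ and use Markov's inequality. This gives $\mathrm{Prob}(X_I>y^2\tau)\le C|I|\tau^{-\alpha}(y^{-\alpha}+y^{-1})$. Since $\alpha\ge1/2$,

$$\langle X_I^{1/8}\rangle\le C|I|\,\tau^{1/8-\alpha}. \tag{8}$$

In particular $X$ is almost surely finite.

## Power law tail

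We prove Theorem 1. In this section constants may depend on $L$.

At energy $\varepsilon$, let $s_0$ be the infimum of $s$ over all $\Gamma$ with the given background. It is a function of $B$. If $[-E,E]$ contains $5N$ levels, Lemma 2(a) gives $s_0\ge2\pi Nf(E/L)/L$. By (F2), the smallest such $E$ has a Gaussian tail. Hence every moment of $1/s_0$ is bounded uniformly in $\varepsilon$. We may therefore replace the event $\{\varrho>v\}$ by $\mathcal E=\{\varrho>v,\ s>v^{-1/2}\}$, with an error $o(v^{-\alpha})$.

Fix $0<\eta<1$. On $\mathcal E$, the energies where $t\le\eta vs$ contribute at most $\eta vLs^2\le\eta X$ to $X$. Consequently

$$(1-\eta)\,\mathrm{Prob}(\mathcal E)\le\int d\varepsilon\,\Big\langle\frac{f_L\operatorname{Tr}Q^2}X\,1_{\mathcal E}\,1_{t>\eta vs}\Big\rangle\le\mathrm{Prob}(\mathcal E). \tag{9}$$

In the middle term we use Lemma 1 and (6), and set $t=vy$. As $v\to\infty$ with $y,B,u,\Gamma_\perp$ fixed, Lemma 2(c,d) gives

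$$\frac Xv\to\pi f_L(\varepsilon)(1+b^2)\,y,\qquad s\to s_*=s\big|_{\Gamma=\Gamma_\perp}+\frac{2\pi f_L(\varepsilon)}L .$$

For large $v$ we have $t\ge2$ on the domain of integration. Lemma 2(b) and the Cauchy-Schwarz inequality then give $X\ge f_L(\varepsilon)t/C$. Also $X\ge vLs^2$ on $\mathcal E$. Combining the two bounds,

$$f_L\operatorname{Tr}Q^2/X\le Ct\,(f_L\,y/s^2)^{1/4}.$$

After multiplication by $v^\alpha$, the integrand is thus dominated by $Cf_L^{1/4}s_0^{-1/2}y^{-\alpha-3/4}1_{y>\eta s_0}$, which is integrable. So $v^\alpha$ times the middle term of (9) has a finite limit for each $\eta$. Letting $\eta\to0$ in (9) proves the theorem, with

$$\mathcal A(L)=\frac{c_1\pi^{\alpha-1}}\alpha\int d\varepsilon\,\Big(\frac{f_L(\varepsilon)}L\Big)^\alpha\Big\langle\frac{(1+b^2)^{\alpha-1}}{s_*^{2\alpha}}\Big\rangle_{B,P}.$$

This is positive, and it is finite by the first inequality in (9). ∎

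## Equation for the characteristic function

We turn to Theorem 2. In the spirit of Stein and Tikhomirov [17], we derive a differential equation for the characteristic function, here by resampling $\Gamma$ at fixed background.

*The capacitance.* By (7),

$$Ls=2\pi\sum_nf_L(\varepsilon_n)-\frac2L\int f'(\varepsilon/L)\operatorname{Tr}\arctan K\,d\varepsilon .$$

The last term tends to $0$ by the ergodic theorem. The Fourier transform of $f$ is $\pi q/\sinh\pi q$, so (F3) gives the stated limit of $L(s-1)$. It follows that we may replace $\varrho$ by $X/L$ in (i)–(v).

*Truncation.* We choose a scale $H$ and a cutoff $\tau$ as follows, with $\Lambda>1$ fixed for now.

| | $\alpha<2$ | $\alpha=2$ | $\alpha>2$ |
|---|---|---|---|
| $H$ | $L^{1/\alpha}$ | $\sqrt{L\ln L}$ | $\sqrt L$ |
| $\tau$ | $\Lambda H$ | $H$ | $\infty$ |

Let $\chi$ be smooth and nonincreasing, equal to $1$ on $[0,1]$ and to $0$ beyond $2$. Define

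$$G(Q)=\chi(p/\tau)\operatorname{Tr}Q^2,\qquad X_\tau=\int f_L\,G(Q),\qquad\phi=\min(1+p,\tau).$$

Then $(1+p)^k\|\nabla^kG\|\le C\phi^2$ for $k=0,1,2$.

Let $\hat\Gamma$ be an independent copy of $\Gamma$, let $\hat E$ be the average over $\hat\Gamma$ alone, and put $\hat G=G(\hat\Gamma^{-1})$. We write $\Pi$ for any fixed power of $1+\|\Gamma\|+\|\hat\Gamma\|$. Eq. (6) gives

$$\langle\Pi\phi^k\rangle\le Cm_k,\qquad m_k=1+\int_1^\tau t^{k-\alpha-2}dt .$$

In all three cases, $Lm_3/H^2=O(1)$ and $m_2\ln^2L/H\to0$.

*Nearby energies.* The variable $\nu=\sup_\Gamma\int_{-1}^1(1+\operatorname{Tr}Q_\Gamma)$ depends only on $B$, and has all moments by Lemma 2(a). Let $\phi_x$ be the value of $\phi$ at $\varepsilon+x$. For any function $\ell\ge0$,

$$\int_{-1}^1\Big\langle\phi_0^2\phi_x^2\,1_{\min(\phi_0,\phi_x)\le\ell(\max(\phi_0,\phi_x))}\Big\rangle dx\le2\langle\nu\rangle\big\langle\phi^2\min(\phi,\ell(\phi))\big\rangle. \tag{10}$$

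Indeed, stationarity lets us assume $\phi_x\le\phi_0$ at the cost of a factor $2$. One factor $\phi_x$ is then at most $\min(\phi_0,\ell(\phi_0))$. The other integrates to at most $\nu$, which is independent of $\phi_0$.

Taking $\ell=\infty$, we see that the integral of $\phi^2$ over a unit interval has mean $O(m_2)$ and mean square $O(m_3)$. In the region $|x|\ge1$, the same holds with $Q$ replaced by $Q_{\Gamma=0}(x)$, which depends only on $B$. To see this, apply Lemma 2(d) on the event $\|\Gamma\|\le1$, which is independent of $B$.

*Resampling.* Replacing $\Gamma$ by $\hat\Gamma$ at energy $\varepsilon$ changes $X_\tau$ by $J+F$, where

$$J=\int_{-1}^1f_L(\varepsilon+x)\,G(Q_{\hat\Gamma})\,dx,\qquad F=\int f_L(\varepsilon+x)\big[1_{|x|>1}G(Q_{\hat\Gamma})-G(Q_\Gamma)\big]dx .$$

Since $|f'|\le f$, we have $J=f_L(\varepsilon)\,j\,(1+O(1/L))$ with $j=\int_{-1}^1G(Q_{\hat\Gamma})\,dx$. For $|x|\ge1$, Lemma 2(d) and Taylor's formula give

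$$G(Q_{\hat\Gamma})-G(Q_\Gamma)=\frac2x\operatorname{Im}\operatorname{Tr}\big[Z(\varepsilon+x)\,V^\dagger\delta\,V^\dagger\big]+O\Big(\frac{\Pi\phi_x^2}{x^2}\Big), \tag{11}$$

where $Z=Q\,\nabla G(Q)\,S^\dagger$ satisfies $\|Z\|\le C\phi^2$.

Up to another factor $\Pi$, we can bound $\phi_x$ by its value at $\Gamma=0$, which is independent of $\Gamma$ and $\hat\Gamma$. Summing over unit intervals, with Minkowski's inequality for the last bound, we get uniformly in $\varepsilon$

$$\langle\hat Gj\rangle\le Cm_3,\qquad\langle\hat G|F|\rangle\le Cm_2^2\ln L,\qquad\langle\hat GF^2\rangle\le Cm_2m_3\ln^2L. \tag{12}$$

The capacitance hardly changes. By (7), the function $\operatorname{Tr}(Q_{\hat\Gamma}-Q_\Gamma)$ has the primitive $2\operatorname{Tr}(\arctan K_{\hat\Gamma}-\arctan K_\Gamma)=O(\Pi/(1+|x|))$. Integration by parts shows that $Ls$ changes by $O(\Pi\ln L/L)$.

*The equation.* Let

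$$\Theta=\exp\big[i\lambda(X_\tau-\langle X_\tau\rangle)/H+i\mu L(s-1)\big],$$

and let $\hat\Theta_\varepsilon$ be its value after resampling at $\varepsilon$. Lemma 1 yields the exact identity

$$\partial_\lambda\langle\Theta\rangle=\frac iH\int f_L(\varepsilon)\,\big\langle\hat G\,(\hat\Theta_\varepsilon-\Theta)\big\rangle\,d\varepsilon .$$

Neglecting the change of $s$ costs $O(m_2\ln L/H)$. Replacing $J$ by $f_L(\varepsilon)j$ costs $O(1/L)$. Next we use

$$|e^{i(x+y)}-e^{ix}-iy|\le\sqrt{2|x|}\,|y|+y^2/2,$$

with $x=\lambda f_Lj/H$ and $y=\lambda F/H$. By (12), $(L/H)\langle\hat G|x|\rangle$ is bounded and $(L/H)\langle\hat Gy^2\rangle\to0$. The Cauchy-Schwarz inequality therefore gives

$$\partial_\lambda\langle\Theta\rangle=\big\langle\Theta\,(\Omega_1-\lambda\Omega_2)\big\rangle+o(1), \tag{13}$$

where

$$\Omega_1=\frac iL\int f_L\,W_\varepsilon(\lambda f_L)\,d\varepsilon,\qquad W_\varepsilon(\kappa)=\frac LH\hat E\big[\hat G\,(e^{i\kappa j/H}-1)\big],\qquad\Omega_2=\frac1{H^2}\int f_L\,\hat E[\hat GF]\,d\varepsilon .$$

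The process $W_\varepsilon(\kappa)$ is stationary, with $\langle|W(\kappa)-W(\kappa')|\rangle\le C|\kappa-\kappa'|$.

We show below that $W(\kappa)$ converges in mean to a random variable $W^\infty(\kappa)$, and that $\Omega_2$ converges in mean to a constant $\omega_2$. The ergodic theorem, with $f$ approximated by step functions, then shows that $\Omega_1-\lambda\Omega_2$ converges in mean to the constant

$$\psi'(\lambda)=i\int f(y)\,\big\langle W^\infty(\lambda f(y))\big\rangle\,dy-\lambda\omega_2 .$$

All errors are bounded for bounded $\lambda$. Integrating (13), with $\psi(0)=0$,

$$\langle\Theta\rangle=e^{\psi(\lambda)}\big\langle e^{i\mu L(s-1)}\big\rangle+o(1).$$

This factorisation is the asymptotic independence. It remains to find the two limits and to remove the cutoff.

## Lévy regime

Let $\alpha<2$. By (12), $\langle|\Omega_2|\rangle\le CLm_2^2\ln L/H^2\to0$.

In $W$ we use (6) for $\hat\Gamma$ and rescale $t\to Ht$. By (10) with $\ell=2N\eta H$, the range $t<\eta$ contributes in mean at most

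$$C\int_0^\infty\min(t,\Lambda)^2\min(t,\eta)\,t^{-\alpha-2}dt+o(1),$$

and this integral vanishes as $\eta\to0$. For $t>\eta$, Lemma 2(c) gives $j/H\to j_\Lambda(v)$, where $v=\pi t(1+b^2)$ and

$$j_\Lambda(v)=\frac{2v}\pi\int\frac{dy}{(1+y^2)^2}\,\chi\Big(\frac v{\pi\Lambda(1+y^2)}\Big).$$

Note that $j_\Lambda(v)\le v$, with equality for $v\le\pi\Lambda$. By bounded convergence, $W$ converges in mean to the average over $u$ of $c_1\int t^{-\alpha}\chi(t/\Lambda)(e^{i\kappa j_\Lambda}-1)\,dt$.

Using the density of $b$ and changing variable from $t$ to $v$, we find for any bounded $\Psi$ for which the integrals converge

$$c_1\Big\langle\int_0^\infty t^{-\alpha}\chi(t/\Lambda)\,\Psi(v)\,dt\Big\rangle=a\int_0^\infty\frac{dv}{v^{1+\alpha}}\,j_\Lambda(v)\,\Psi(v), \tag{14}$$

with

$$a=\frac{\pi^\alpha c_1c_2}2=\frac{\alpha\,(2\pi\beta)^\alpha\,(\beta/2)!}{2\pi\,(\alpha+\beta/2)!}.$$

Hence

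$$\psi(\lambda)=a\int dy\int_0^\infty\frac{dv}{v^{1+\alpha}}\Big[e^{i\lambda f(y)j_\Lambda(v)}-1-i\lambda f(y)j_\Lambda(v)\Big]. \tag{15}$$

Applying (8) to the intervals $[nL,(n+1)L]$ gives $\langle[(X-X_\tau)/H]^{1/8}\rangle\le C\Lambda^{1/8-\alpha}$, with $C$ independent of $L$ and $\Lambda$. We may thus let $\Lambda\to\infty$ after $L\to\infty$, provided we keep track of the centring.

*Case $\beta N=1$.* By (14) with $\Psi=1$, the limit of $\langle X_\tau\rangle/H$ cancels the linear term of (15). Here $a=1/(4\sqrt2)$ and $\int f^{1/2}=\pi$. The limit of $X/L^2$ has Laplace transform $\exp(-\sqrt{\pi^3\lambda/8})$, which is (i).

*Case $\beta N=3$.* Here $\langle X-X_\tau\rangle/H=O(\Lambda^{-1/2})$, $a=3\pi/(4\sqrt2)$ and $\int f^{3/2}=\pi/8$. Evaluating (15) with $j_\Lambda(v)=v$ gives (iii).

*Case $\beta N=2$.* Here $a=c_1=2/(N+1)$. The mean density of the $\gamma_i$ is $\gamma e^{-\gamma}$ for $N=1$, and $\frac\gamma6[(\gamma-4)e^{-\gamma/2}+2(\gamma+4)e^{-\gamma}]$ for $N=2$. By (6), cutting off each delay time instead of their sum changes $\langle G\rangle$ by $o(1)$. With $\chi_0=\int_1^2\chi(t)\,dt/t$, this gives

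$$\langle X_\tau\rangle/L=a\big[\ln(\Lambda L/N)+\chi_0+N-1-\gamma_E\big]+o(1).$$

Since $\langle\ln(1+b^2)\rangle=2\ln2-1$, Eq. (14) with $\Psi=1_{v>1}$ gives

$$a\int_1^\infty j_\Lambda(v)\,\frac{dv}{v^2}=a\big[\ln(4\pi\Lambda)+\chi_0-1\big].$$

We subtract these two expressions. It follows that $X/L-a[\ln(L/4\pi N)+N-\gamma_E]$ converges to the law (15), with $j_\Lambda(v)=v$ and the linear term restricted to $v<1$. As $\int f\ln f=-2$, its Laplace transform is $\exp[a\lambda(\ln\lambda+\gamma_E-3)]$. This is the law of $a(\mathcal L+\ln a+3-\gamma_E)$, which proves (ii).

## Gaussian regime

Let $\alpha\ge2$, so that $m_2=O(1)$. The $1/x$ term in (11) is not integrable, and we now need the cancellations in it.

*Distant energies.* The process $Y(\varepsilon)=2V^\dagger\hat E[\hat G\delta]V^\dagger$ is stationary and bounded in mean square. For $d\ge1$ let $k_d(x)=x/(d^2+x^2)$, and let $P_d(x)=d/[\pi(d^2+x^2)]$ be the Poisson kernel. The difference $1_{|x|>1}/x-k_d(x)$ is $O((1+|x|)^{-3})$. So (11) gives

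$$H^2\Omega_2=\iint f_L(\varepsilon)f_L(\varepsilon+x)\Big\{r_d(\varepsilon,x)+k_d(x)\operatorname{Im}\operatorname{Tr}\big[Z(\varepsilon+x)Y(\varepsilon)\big]\Big\}\,dx\,d\varepsilon, \tag{16}$$

where $r_d$ is stationary in $\varepsilon$ and $\int\langle|r_d|\rangle\,dx\le C_d\sqrt{m_3}$.

The Fourier transforms of $k_d$ and $\pi P_d$ have the same modulus. By the Cauchy-Schwarz inequality and Plancherel's theorem, the mean modulus of the second part of (16) is at most $CL\,e_d$, where

$$e_d^2=\frac1L\int\big\langle\|P_d*(f_LZ)\|^2\big\rangle\,d\varepsilon\le Cm_3 .$$

The last bound is Minkowski's inequality over unit intervals.

*Case $\beta N=4$.* Taking $d=1$ gives $\langle|\Omega_2|\rangle=O(1/\sqrt{\ln L})$.

In $W$, we discard from $j$ the points where the resampled values satisfy $\phi_x>\phi_0/\eta$. By (10) with $\ell(\phi)=\eta\phi$, this costs $O(\eta)$ in mean. The rest, $j_\eta$, is at most $C\nu\phi_0/\eta$. Linearising the exponential then costs $O(Lm_4/(\eta^2H^3))$, which tends to $0$. We are left with $i\kappa\hat E[\hat Gj_\eta]/\ln L$.

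The ranges $t<\ln L$ and $t>\tau/\ln L$ contribute $o(1)$ to this expression. In between, the cutoff is inactive, and the measure $c_1dt/(t\ln L)$ has total mass tending to $c_1/2$. The ratio $j_\eta/t$ is dominated by $C\nu/\eta$. By Lemma 2(c), it tends to $\pi(1+b^2)$ when $t\to\infty$ and then $\eta\to0$. Hence $W$ converges in mean, and

$$\langle W^\infty(\kappa)\rangle=\frac{i\kappa\pi c_1}2\langle1+b^2\rangle=\frac{i\kappa a}2.$$

With $\int f^2=1/6$ we obtain $\psi=-a\lambda^2/24$. Since $\langle X-X_\tau\rangle=O(L/H)=o(H)$, this proves (iv), with $\sigma^2=a/12$.

*Case $\beta N>4$.* There is no cutoff and $m_3$ is finite. By (12) and dominated convergence, $W\to i\kappa\hat E[\hat Gj]$ in mean. By the ergodic theorem, the first part of (16), divided by $L$, converges in mean to a constant.

For the second part, dominated convergence gives $e_d^2\to\frac16\langle\|P_d*Z\|^2\rangle$ as $L\to\infty$. The stationary process $P_1*Z$ is square integrable, and its mean vanishes by the symmetry $S\to-S$. Since $P_d=P_{d-1}*P_1$, the mean ergodic theorem shows that $\langle\|P_d*Z\|^2\rangle\to0$ as $d\to\infty$.

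Thus $\Omega_2$ converges in mean to a constant, and $\psi=-\sigma^2\lambda^2/2$. The resampling identity $\mathrm{Var}(X)=\int f_L\langle\hat G(J+F)\rangle$ identifies $\sigma^2$ with $\lim\mathrm{Var}(X)/L$.

It remains to show that $\sigma>0$. Let $G_*=(1-\chi(p/n))\operatorname{Tr}Q^2$ and $X_*=\int f_LG_*$, with $n$ large and fixed. The estimates above apply to $G_*$, so $\mathrm{Var}(X_*)=O(L)$. Moreover

$$\mathrm{Cov}(X_*,X)=\int f_L\,\langle\hat G_*(J+F)\rangle\,d\varepsilon.$$

The bounds on (16) are linear in the weight $\hat G_*$, so the $F$ term is $O(L\langle\Pi\hat G_*\rangle)=O(Ln^{1-\alpha})$. By (6), Lemma 2(c) and Fatou's lemma, the $J$ term is at least $Ln^{2-\alpha}/C$, with $C$ independent of $n$. For $n$ large enough, the covariance is therefore at least a positive constant times $L$. The Cauchy-Schwarz inequality gives $\sigma>0$, which completes the proof of Theorem 2. ∎

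## Conclusion

In a coherent chaotic cavity with a perfect contact, the upper bound on $R_q$ holds only at zero temperature. At every $T>0$ it is replaced by a tail of exponent $\beta N/2$. At high temperature the fluctuations of $R_q$ decouple from those of $C_q$, and two thresholds appear: $R_q$ has a finite limit exactly when $\beta N>2$, and Gaussian fluctuations exactly when $\beta N\ge4$.

We have not obtained closed forms for $\mathcal A(L)$, nor for $\sigma$ when $\beta N>4$, and our estimates are not uniform in $N$. The results refer to the zero frequency limit without dephasing. For $\beta N<4$, the resonances that control the Lévy law have widths of order $\Delta L^{-2/(\beta N)}$. We expect a frequency or a dephasing rate above this scale to cut the law off, so that the temperature dependence of $R_q$ in a few-channel cavity could serve as a probe of weak dephasing.
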